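# Splicing Hypertrees: The Hypergraphic Steiner Tree Relaxation Has Integrality Gap at Least 36/31

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *splicing*, an operation that joins two Steiner tree instances and can increase the integrality gap of the hypergraphic linear program (LP). With it we prove that this gap is at least 36/31, even when all edges have unit cost and every full component has at most 11 terminals. The best previous lower bound, Skutella's 8/7, had stood since 2007. We also show that gaps tending to 8/7 already occur in planar graphs of maximum degree three and treewidth at most three. Finally, we disprove the conjecture of Könemann and Pritchard that the bidirected cut relaxation is as strong as the hypergraphic LP in *preprocessed* graphs: there the two values can differ by a factor arbitrarily close to 8/7.

## 1 Introduction

An instance of the Steiner tree problem is a graph $G$ with positive edge costs $c$ and a set $R$ of at least two *terminals*. The other vertices are *Steiner nodes*. We write $\mathrm{opt}(G)$ for the least cost of a tree containing $R$. A *full component* is a tree whose leaves are terminals and whose other vertices are Steiner nodes. Cutting an optimal tree at its terminals breaks it into full components, and their leaf sets form a hypertree on $R$.

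The *hypergraphic LP* asks for a cheapest fractional hypertree. Könemann and Pritchard [12] showed that three ways of obtaining a lower bound on $\mathrm{opt}(G)$ give the same number: Warme's subtour LP [19], the partition LP of [13], and the gainless trees of Karpinski and Zelikovsky [11]. We call this number $\mathrm{lp}(G)$. The *integrality gap* is the supremum of $\mathrm{opt}(G)/\mathrm{lp}(G)$. It limits every approximation guarantee that is proved against one of these bounds.

The largest ratio known has been $8/7\approx1.143$. It is attained by a 15-vertex graph of Skutella that encodes a set cover problem on the Fano plane [13]. We prove that this graph is not the worst case: the gap is at least $36/31\approx 1.161$.

In a set cover encoding, every covering constraint is enforced by a terminal. Reaching that terminal costs one edge in both the integral and the fractional solution, which dilutes the ratio. We enforce some of the constraints by cuts instead. A cut imposes a covering constraint on *each* of its two sides, and it too costs only one edge to cross. The resulting fractional solution is still a combination of full components, as the hypergraphic LP demands.

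We also settle Conjecture 5.3 of [12]. It states that the bidirected cut relaxation has value $\mathrm{lp}(G)$ when $G$ has been preprocessed into a down-closed union of cheapest full components. We show that it fails by a factor approaching $8/7$.

Related work is discussed next. Section 2 sets up the LP. Section 3 defines splicing and proves the lower bounds (Theorems 3.5 and 3.6), and Section 4 gives some consequences. Section 5 treats preprocessed graphs (Theorem 5.1), and Section 6 lists open questions.

### 1.1 Known Integrality Gaps

Byrka, Grandoni, Rothvoß and Sanità [2] obtained a $(\ln 4+\varepsilon)$-approximation algorithm from the hypergraphic LP. Goemans, Olver, Rothvoß and Zenklusen [8] proved that its gap is at most $\ln 4$, and Traub and Zenklusen [17] gave a second proof. Approximation ratios below $\ln 4$ were obtained very recently, by local search [9] and by rounding a different LP [14].

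The bidirected cut relaxation is weaker [16]: its value $\mathrm{bcr}(G)$ is at most $\mathrm{lp}(G)$. Its gap is below 2 [3], and in fact at most 1.898 [15]. Its lower bound has risen from $8/7$ (Goemans, see [1]) to $36/31$ [2] and then to $6/5$ (Vicari [18]).

Lower bounds for a weaker LP do not carry over to a stronger one. The gap of Goemans's graphs disappears after preprocessing [13]. In Vicari's instances a minimum spanning tree of the terminals is optimal [15], so that tree is gainless and the hypergraphic LP is exact.

The closest work to ours is the construction in [2]. It too is built from many copies of Skutella's graph, and it reaches the same constant, but only for the bidirected cut relaxation. For the hypergraphic LP the bound recorded in [2, 8] is $8/7$. Our graphs are different: they are chains, much like Goemans's. Composing small instances is also a familiar way of building facets of Steiner polyhedra [5].

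## 2 Fractional Hypertrees

Let $R(K)$ be the leaf set of a full component $K$, and let $\rho(X)=\max\{|X|-1,0\}$. We use one variable for each full component. Keeping only a cheapest component for each leaf set, as in [12], does not change the optimal value.

$$
\begin{aligned}
\text{minimize}\quad & c(x):=\sum_K c(K)\,x_K && (\mathscr S')\\
& x\ge 0 && (1)\\
& \sum_K x_K\,\rho(R(K))=|R|-1 && (2)\\
\forall S\subseteq R:\quad & \sum_K x_K\,\rho(R(K)\cap S)\le\rho(S). && (3)
\end{aligned}
$$

A feasible $x$ is a *fractional hypertree*, and $\mathrm{lp}(G)$ is the optimal value. For a partition $\pi$ of $R$ and a nonempty set $X\subseteq R$, let $\mathtt{rc}^\pi(X)$ be one less than the number of parts that meet $X$.

**Fact 2.1** ([12, Theorem 2.2 and Corollary 3.19]; see also [4]). *Every fractional hypertree satisfies*

$$\sum_K x_K\,\mathtt{rc}^\pi(R(K))\ge|\pi|-1\qquad\text{for every partition $\pi$ of }R.\tag{4}$$

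*The minimum of $c(x)$ subject only to (1) and (4) is also $\mathrm{lp}(G)$.*

Call a terminal $a$ a *leaf of $x$* if $\sum_{K:\,a\in R(K)}x_K=1$. Splicing takes place at leaves, and the usual encoding of set cover has many of them.

Let $\mathscr F$ be a family of nonempty subsets of an $n$-element set $U$. Its *covering instance* has terminals $U\cup\{r\}$ and one Steiner node for each $F\in\mathscr F$. That node is adjacent to $r$ and to the elements of $F$. All edges cost 1.

**Lemma 2.2.** *Let $\tau$ be the least number of sets of $\mathscr F$ that cover $U$. Let $y\ge0$ satisfy $\sum_{F\ni u}y_F=1$ for all $u\in U$, and put $m=\sum_F y_F$. Then the covering instance has $\mathrm{opt}\ge n+\tau$. Giving weight $y_F$ to the star with leaves $F\cup\{r\}$ defines a fractional hypertree of cost $n+m$, and every $u\in U$ is a leaf of it.*

*Proof.* A tree containing all $n+1$ terminals has at least $\tau$ Steiner nodes, and so at least $n+\tau$ edges.

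If $r\in S$, the left side of (3) is $\sum_F y_F|F\cap S|=|S|-1$. The case $S=R$ gives (2). If $r\notin S$ and $S\neq\emptyset$, the left side is
$$|S|-\sum_{F:\,F\cap S\ne\emptyset}y_F\le|S|-1 .$$
The cost is $\sum_F y_F(|F|+1)=n+m$. The last claim is the hypothesis on $y$. □

## 3 Splicing

If two instances are joined by identifying a terminal of each, their optimal values add and so do their LP values, and nothing is gained. Splicing removes both terminals and joins their neighbours directly. This takes the *same* amount off both sums.

Let $A$ and $B$ be disjoint instances with terminal sets $R_A,R_B$ and fractional hypertrees $x^A,x^B$. Let $a$ be a leaf of $x^A$ and $b$ a leaf of $x^B$. Fix $\delta>0$ such that every edge at $a$ or $b$ costs at least $\delta$.

The weights of the components containing $a$ form a probability distribution, and so do those of the components containing $b$. Let $\lambda$ be any coupling of the two distributions, for example their product. Thus $\lambda\geq0$ and
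$$\sum_{L\ni b}\lambda_{KL}=x^A_K\quad(K\ni a),\qquad \sum_{K\ni a}\lambda_{KL}=x^B_L\quad(L\ni b).$$

**Definition 3.1** (Splice). *The instance $A*B$ is formed from $A\cup B$ by deleting $a$ and $b$ and adding the following edges. For each pair with $\lambda_{KL}>0$, let $ua$ be the edge of $K$ at $a$ and $vb$ the edge of $L$ at $b$. Add the* splice edge *$uv$, of cost*
$$c_{ua}+c_{vb}-\delta ,$$
*and let $K*L$ be the full component consisting of $K-a$, $L-b$ and $uv$.*

*The terminals of $A*B$ are $(R_A\setminus\{a\})\cup(R_B\setminus\{b\})$. The vector $x^A*x^B$ gives weight $\lambda_{KL}$ to $K*L$. Components containing neither $a$ nor $b$ keep their weights.*

**Lemma 3.2** (Fractional splicing). *The vector $x=x^A*x^B$ is a fractional hypertree of $A*B$, and*
$$c(x)=c(x^A)+c(x^B)-\delta .$$
*Every leaf of $x^A$ or $x^B$ other than $a$ and $b$ is a leaf of $x$.*

*Proof.* We have $c(K*L)=c(K)+c(L)-\delta$ and $\sum\lambda_{KL}=1$, which gives the cost. The total weight at each remaining terminal is unchanged, which gives the claim about leaves.

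Since $\rho(R(K*L))=\rho(R(K))+\rho(R(L))-1$, the left side of (2) is
$$(|R_A|-1)+(|R_B|-1)-1 .$$
This is one less than the number of terminals of $A*B$, so (2) holds.

For (3), write a nonempty terminal set as $S=S_A\cup S_B$, with $S_A\subseteq R_A\setminus\{a\}$ and $S_B\subseteq R_B\setminus\{b\}$. By symmetry we may assume $S_A\ne\emptyset$. Put $S_B^+=S_B\cup\{b\}$. For a spliced component,
$$
\begin{aligned}
\rho(R(K*L)\cap S)&\le\rho(R(K)\cap S_A)+|R(L)\cap S_B|\\
&=\rho(R(K)\cap S_A)+\rho(R(L)\cap S_B^+),
\end{aligned}
$$
where the equality uses $b\in R(L)$. An unchanged component $K$ of $A$ has coefficient $\rho(R(K)\cap S_A)$. An unchanged component $L$ of $B$ has coefficient $\rho(R(L)\cap S_B^+)$, because it avoids $b$. Using the marginals of $\lambda$, the left side of (3) is therefore at most
$$\sum_K x^A_K\,\rho(R(K)\cap S_A)+\sum_L x^B_L\,\rho(R(L)\cap S_B^+)\le(|S_A|-1)+|S_B|=\rho(S).\qquad\square$$

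An integral tree may cross between the two sides many times. The next lemma shows that this does not help it.

**Lemma 3.3** (Integral splicing). $\mathrm{opt}(A*B)\ge\mathrm{opt}(A)+\mathrm{opt}(B)-\delta$.

*Proof.* Let $T$ be an optimal tree in $A*B$. Both sides contain terminals, so $T$ has a splice edge $g$. Deleting all splice edges cuts $T$ into *pieces*, each lying in $A-a$ or in $B-b$.

Assign $g$ to the two pieces containing its ends. To every other piece, assign the first splice edge on the path in $T$ from that piece to $g$. Each splice edge other than $g$ is then assigned exactly once.

Suppose a piece is assigned the splice edge $uv$, with $u$ in $A$ and $v$ in $B$. Add the edge $ua$ to the piece if it lies in $A$, and the edge $vb$ if it lies in $B$. The pieces in $A$ now form a connected subgraph containing $R_A$, and those in $B$ form one containing $R_B$.

By the choice of $\delta$, a splice edge $uv$ costs at least $\max\{c_{ua},c_{vb}\}$. So every splice edge other than $g$ pays for the one edge that replaces it. The two edges replacing $g$ cost $c_g+\delta$. Hence $\mathrm{opt}(A)+\mathrm{opt}(B)\le c(T)+\delta$. □

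**Theorem 3.4** (Gap amplification). *Let $G$ have at least three terminals. Let $x$ be a fractional hypertree of $G$ with distinct leaves $a$ and $b$, and suppose every edge at $a$ or $b$ costs at least $\delta>0$. Then for every $t\ge1$ there is an instance $G_t$ with*
$$\mathrm{opt}(G_t)\ge t\cdot\mathrm{opt}(G)-(t-1)\delta,\qquad \mathrm{lp}(G_t)\le t\cdot c(x)-(t-1)\delta .$$
*Consequently the integrality gap is at least*
$$\frac{\mathrm{opt}(G)-\delta}{c(x)-\delta}.$$

*Proof.* Take $t$ copies of $(G,x)$. For $i=1,\dots,t-1$ in turn, splice terminal $b$ of copy $i$ to terminal $a$ of copy $i+1$. Unused leaves remain leaves, and their edges still cost at least $\delta$. So Lemmas 3.2 and 3.3 apply at every step and give the two inequalities.

The edges at $a$ contribute at least $\delta$ to $c(x)$. Since $|R|\ge3$ and $a$ is a leaf, (2) forces the support of $x$ to use some edge not at $a$. Thus $c(x)>\delta$, and we may let $t\to\infty$. □

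For the covering instances of Lemma 2.2 with $n\geq2$ we can take $\delta=1$. This replaces the usual lower bound $\frac{n+\tau}{n+m}$ by
$$\frac{n-1+\tau}{n-1+m}.\tag{5}$$
In the two applications below we choose the couplings so that all full components stay small.

### 3.1 Warmup: Triangles

**Theorem 3.5.** *For every $t\geq1$ there is a unit-cost planar instance, of maximum degree three and treewidth at most three, with $\mathrm{opt}\ge4t+1$ and with a half-integral fractional hypertree of cost $(7t+2)/2$. So the integrality gap on such instances is at least $8/7$.*

*Proof.* Let $\mathscr F$ consist of the three pairs in $U=\{a,b,e\}$, each with weight $1/2$. Then $n=3$, $\tau=2$ and $m=3/2$. Call the Steiner nodes $s_{ab},s_{ae},s_{be}$, and mark copies by superscripts.

Apply Theorem 3.4 with $\delta=1$. Each leaf lies in two components of weight $1/2$. Couple them so that the splice edges are
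$$s_{ab}^{\,i}\,s_{ae}^{\,i+1}\qquad\text{and}\qquad s_{be}^{\,i}\,s_{ab}^{\,i+1}.$$
All positive weights remain $1/2$, and no degree increases. The optimum is at least $5t-(t-1)$, and the fractional cost is $9t/2-(t-1)$.

Draw each copy as a hexagon with $r$ inside, $a$ on the left and $b$ on the right. Place the copies in a row, and reflect every second one from top to bottom. Then the splice edges do not cross.

For a tree decomposition, form a path that alternates between the bags
$$\{r^i,s^i_{ab},s^i_{ae},s^i_{be}\}\qquad\text{and}\qquad\{s^i_{ab},s^i_{be},s^{i+1}_{ab},s^{i+1}_{ae}\}.$$
For each terminal of degree two, attach a bag holding it and its two neighbours. □

The treewidth cannot be lowered, since even the bidirected cut relaxation is exact in series-parallel graphs (see [7]).

### 3.2 The Fano Plane

**Theorem 3.6.** *For every $t\ge1$ there is a unit-cost instance $G_t$, with $6t+2$ terminals and $7t$ Steiner nodes, such that*
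$$\mathrm{opt}(G_t)=9t+1\qquad\text{and}\qquad\mathrm{lp}(G_t)=\frac{31t+4}{4}.$$
*Its Steiner nodes induce disjoint paths of at most three vertices, and every full component has at most 11 terminals. In particular, the integrality gap of the hypergraphic LP is at least $36/31$.*

*Proof.* We start from Skutella's graph. Let $U=\mathbf F_2^3\setminus\{0\}$. For each nonzero $q\in\mathbf F_2^3$ take the set $\{p\in U: p\cdot q=1\}$, and call its Steiner node $s_q$. Each $p$ lies in four of the seven sets, so the weights $1/4$ satisfy Lemma 2.2 with $m=7/4$. Any two vectors $q$ have a common nonzero orthogonal vector, so $\tau\geq3$. This instance therefore has optimum at least 10 and a fractional hypertree of cost $35/4$.

Apply Theorem 3.4 with $a=(1,0,0)$, $b=(0,1,0)$ and $\delta=1$. At each step, the two leaves lie in four components each, all of weight $1/4$ and using distinct edges at the leaf. Couple these components by the perfect matching whose splice edges are
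$$s^{\,i}_{(0,1,z)}\,s^{\,i+1}_{(1,1,z)}\qquad\text{and}\qquad s^{\,i}_{(1,1,z)}\,s^{\,i+1}_{(1,0,z)}\qquad(z\in\mathbf F_2).$$
The resulting graph $G_t$ has $8t-2(t-1)=6t+2$ terminals, and
$$\mathrm{opt}(G_t)\ge10t-(t-1)=9t+1,\qquad\mathrm{lp}(G_t)\le\frac{35t}{4}-(t-1)=\frac{31t+4}{4}.$$
These inequalities already give the bound on the gap.

The Steiner nodes induce the isolated vertices $s^i_{(0,0,1)}$ and the paths
$$s^{\,i-1}_{(0,1,z)},\quad s^{\,i}_{(1,1,z)},\quad s^{\,i+1}_{(1,0,z)},$$
truncated at the ends of the chain. Every Steiner node has degree five, so a full component has at most $4+3+4=11$ terminals.

It remains to show that both inequalities are equalities. The terminals, together with the nodes $s^i_{(0,1,0)},s^i_{(1,1,0)},s^i_{(0,0,1)}$ for all $i$, induce a connected graph on $9t+2$ vertices. So $\mathrm{opt}(G_t)=9t+1$.

Now let $x$ be any fractional hypertree of $G_t$. Let $w(s)$ be the total weight of the components containing the Steiner node $s$. Fix a copy $i$ and a vector $p\in U$. The four nodes $s^i_q$ with $p\cdot q=1$ meet every edge of a cut that has terminals on both sides. This is the cut around terminal $p$ of copy $i$ if that terminal survives, and otherwise it is the set of splice edges that replaced it.

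By (4), applied to the two-part partition given by this cut, the four values of $w$ sum to at least 1. Summing over $p$ gives $\sum_q w(s^i_q)\ge7/4$. The number of edges of a full component $K$ is $\rho(R(K))$ plus its number of Steiner nodes. So (2) yields
$$c(x)\ge(6t+1)+\frac{7t}{4}=\frac{31t+4}{4}.\qquad\square$$

**Example 3.7.** *The graph $G_2$ has 28 vertices. Its ratio is $19/16.5=38/33$, which already exceeds $8/7$.*

## 4 Applications of Splicing

### 4.1 Gainless Trees

A weighted spanning tree $T$ on $R$ is *gainless* if, for every full component $K$, contracting $R(K)$ lowers the minimum spanning tree weight of $T$ by at most $c(K)$. The largest weight of a gainless tree equals $\mathrm{lp}(G)$ [12, Theorem 4.9]. Theorem 3.6 therefore limits these trees as certificates.

**Corollary 4.1.** *For every $\varepsilon>0$ there is a unit-cost instance in which every gainless tree has weight at most $(31/36+\varepsilon)\,\mathrm{opt}$.*

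All full components of $G_t$ have at most 11 terminals. So the same limit applies to the LP restricted to components with at most $k$ terminals, for every $k\ge11$.

### 4.2 Claw-Free Instances

An instance is *Steiner claw-free* if no Steiner node has three Steiner neighbours. On such instances $\mathrm{bcr}=\mathrm{lp}$ [6], and the gap is at most $991/732$ [10]. The graphs of Theorem 3.6 belong to this class.

**Corollary 4.2.** *The bidirected cut relaxation has integrality gap at least $36/31$ on unit-cost Steiner claw-free instances.*

### 4.3 Extremal Instances

**Corollary 4.3.** *If $(\mathscr S')$ has an optimal solution with a leaf for an instance $G$, then $\mathrm{opt}(G)/\mathrm{lp}(G)$ is strictly smaller than the integrality gap.*

*Proof.* Since the gap exceeds 1, we may assume $\mathrm{opt}(G)>\mathrm{lp}(G)$. Let $\delta$ be the least cost of an edge at the leaf, so that $0<\delta\le\mathrm{lp}(G)$. Splice two copies of $G$ at this leaf. By Lemmas 3.2 and 3.3, the new instance has ratio at least
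$$\frac{2\,\mathrm{opt}(G)-\delta}{2\,\mathrm{lp}(G)-\delta}>\frac{\mathrm{opt}(G)}{\mathrm{lp}(G)}.\qquad\square$$

## 5 Preprocessed Graphs

The bidirected cut relaxation fixes a terminal $r$ and replaces each edge by two opposite arcs of the same cost. It asks for the cheapest arc capacities that allow a unit flow from $r$ to each terminal separately. Its value $\mathrm{bcr}$ does not depend on $r$.

*Preprocessing with parameter $k$* builds a new graph on the same terminals. For every leaf set of size at most $k$, the new graph has a *clone* of a cheapest full component with that leaf set. Each clone has its own Steiner nodes, and those of degree two are suppressed. The family of leaf sets is down-closed, because any two or more leaves of a full component span another full component.

Conjecture 5.3 of [12] asserts that $\mathrm{bcr}=\mathrm{lp}$ in every such graph. This holds for $k\le5$ by [6], since a clone containing a Steiner claw has at least six leaves. It is false in general, whether or not one first passes to the metric closure.

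**Theorem 5.1.** *For every $\varepsilon>0$ there are an instance $G$ and an integer $k_0$ with the following property. If $G'$ is obtained by preprocessing $G$, or its metric closure, with any parameter $k\ge k_0$, then*
$$\mathrm{lp}(G')\ge(8/7-\varepsilon)\,\mathrm{bcr}(G').$$

Our starting point is the known fact that the two LPs can differ on a small graph containing a claw (see [6]). We iterate such a graph in layers, in the spirit of [2]. The difficulty is to make the fractional solution survive preprocessing. For this we unfold the layers into a tree, and then add terminals that force the tree to be a cheapest full component.

### 5.1 The Construction

Fix $h\ge1$. All letters below come from $\{1,2,3\}$, and we always require $a_l\ne i_l$. Define a tree $T$ as follows.

- There is a Steiner node $o$, adjacent to a terminal $r$.
- For $1\le j\le h$, the Steiner nodes of *level $j$* are the sequences $(i_1,a_1,\dots,i_{j-1},a_{j-1},i_j)$. The parent of a level-1 node is $o$. The parent of a deeper node is obtained by dropping its last two letters.
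- The *ordinary terminals* are the sequences $(i_1,a_1,\dots,i_h,a_h)$. The parent of such a terminal is obtained by dropping its last letter. Its *word* is $a_1\cdots a_h$.
- Each Steiner node is adjacent to two further terminals, its *anchors*.

Edges at anchors cost 2, and all other edges cost 1. There are $3\cdot6^{j-1}$ nodes of level $j$ and $6^h$ ordinary terminals, with $2^h$ for each word. Let $\nu$ be the number of Steiner nodes of $T$, and let $k_0=6^h+2\nu+1$ be its number of leaves.

To form $G$, take $q$ copies of $T$ that share $r$ and all the anchors, and are otherwise disjoint. Two ordinary terminals are *twins* if they lie in the same copy and have the same word. Join every two twins by an edge of cost $1/q$. From now on, $G'$ is any of the preprocessed graphs in Theorem 5.1.

**Lemma 5.2.** *Each copy of $T$ is the unique cheapest full component on its leaf set, both in $G$ and in the metric closure of $G$.*

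*Proof.* Distances in $G$ satisfy the following.

- Two distinct Steiner nodes are at distance at least 1, with equality only if they are adjacent in some copy.
- An ordinary terminal is at distance at least 1 from every Steiner node, with equality only for its parent. The same holds for $r$, with equality only for the copies of $o$.
- An anchor of a node $v$ of $T$ is at distance 2 from the copies of $v$, and at distance at least 3 from every other Steiner node.

Let $F$ be a full component with the same leaves as a given copy. Every leaf of $F$ is adjacent in $F$ to a Steiner node. Suppose that $j$ of the Steiner nodes of $T$ have no copy in $F$. Then $F$ has at least $\nu-j$ Steiner nodes, and $2j$ of its anchor edges cost at least 3. Hence
$$c(F)\ge(\nu-j-1)+(6^h+1)+(4\nu+2j)=c(T)+j .$$

If $c(F)=c(T)$, then $j=0$ and all the estimates are tight. The Steiner nodes of $F$ then form one whole copy. The edges at the ordinary terminals show that it is the given copy, and every leaf is attached as in $T$. □

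### 5.2 Comparing the Two Values

**Lemma 5.3.** *There is a number $C_h$, independent of $q$ and $k$, such that*
$$\mathrm{bcr}(G')\le q\,\frac{7\cdot3^h+1}{4}+C_h .$$

*Proof.* By Lemma 5.2, $G'$ contains a clone of each copy of $T$. Direct these clones away from $r$. Put capacity 1 on the arc entering $o$, capacity $2^{-j}$ on each arc entering level $j$, and capacity $2^{-h}$ on each arc entering an ordinary terminal. The cost per clone is
$$1+\sum_{j=1}^h 3\cdot6^{j-1}2^{-j}+6^h2^{-h}=1+\frac34(3^h-1)+3^h=\frac{7\cdot3^h+1}{4}.$$

For every ordered pair of twins, put capacity 1 along the clone of their cheapest two-terminal component. There are at most $q\cdot3^h4^h$ such pairs, so this costs at most $12^h$. Do the same from $r$ to each anchor, at total cost at most $2\nu(h+3)$. Let $C_h$ be the sum of these two bounds.

Each anchor can now receive a unit flow. For an ordinary terminal $v$, send $2^{-h}$ units down its clone of $T$ to each of the $2^h$ terminals with the word of $v$. At most $2^{h-j}$ of them lie below any node of level $j$, so the capacities are respected. The twins of $v$ then forward their flow to $v$. □

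Let $\pi$ be the following partition of the terminals. One part consists of $r$ and all the anchors. The other $q\cdot3^h$ parts are the classes of twins.

**Lemma 5.4.** *Every full component $K$ of $G$ satisfies $c(K)\ge2\,\mathtt{rc}^\pi(R(K))$.*

*Proof.* An edge between twins has $\mathtt{rc}^\pi=0$. Every other full component is a subtree of one copy of $T$. Let $W$ be the set of words of the ordinary terminals of $K$. If $W$ is empty, then again $\mathtt{rc}^\pi=0$, so assume it is not. Let $s$ be the number of Steiner nodes of $K$ other than $o$. We claim that
$$s\ge|W|-1.\tag{6}$$

For each proper prefix $u$ of a word in $W$, including the empty prefix, let $d(u)\in\{1,2,3\}$ be the number of letters that follow $u$ in words of $W$. Counting the leaves of the tree of prefixes gives
$$|W|-1=\sum_u\,(d(u)-1).$$

Let $u$ have length $j-1$. Say that a node of level $j$ *belongs to $u$* if its letters $a_1\cdots a_{j-1}$ spell $u$. Suppose $d(u)\ge2$, and let $v$ be a leaf of $K$ whose word begins with $u$. The word of some other leaf begins with $u$ and has a different $j$th letter. The path between these two leaves passes through the level-$j$ ancestor of $v$. So this ancestor lies in $K$, and it belongs to $u$.

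Only two values of $a_j$ occur below any one node of level $j$. Thus $K$ has at least $\lceil d(u)/2\rceil=d(u)-1$ nodes belonging to $u$. No node belongs to two prefixes, and (6) follows.

There are now three cases.

- If $K$ contains neither $r$ nor an anchor, then $\mathtt{rc}^\pi=|W|-1$ and $c(K)\ge(s-1)+|W|\ge2(|W|-1)$.
- If $K$ contains $r$, then it contains $o$. Here $\mathtt{rc}^\pi=|W|$ and $c(K)\ge s+|W|+1\ge2|W|$.
- If $K$ contains an anchor, then $\mathtt{rc}^\pi=|W|$ and $c(K)\ge(s-1)+|W|+2\ge2|W|$. □

*Proof of Theorem 5.1.* Let $K'$ be a full component of $G'$. It is a subtree of a clone. So $G$ has a tree of cost at most $c(K')$ that contains $R(K')$ and has only terminals as leaves.

Split this tree into full components of $G$, ordered so that each one after the first shares a terminal with an earlier one. The first component $K$ meets $\mathtt{rc}^\pi(R(K))+1$ parts of $\pi$. Each later component $K$ meets at most $\mathtt{rc}^\pi(R(K))$ new parts. Lemma 5.4 therefore gives
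$$c(K')\ge2\,\mathtt{rc}^\pi(R(K')).$$

By (4), every fractional hypertree of $G'$ costs at least $2(|\pi|-1)=2q\cdot3^h$. Together with Lemma 5.3, this gives
$$\frac{\mathrm{lp}(G')}{\mathrm{bcr}(G')}\ge\frac{8\cdot3^h}{7\cdot3^h+1+4C_h/q}.$$
Choose first $h$ and then $q$ sufficiently large. □

## 6 Future Work

We have not determined the integrality gap of the hypergraphic LP. Theorem 3.6 and [8] place it between $36/31$ and $\ln4$.

Theorem 3.4 changes the objective in a search for bad examples. One should maximize $(\mathrm{opt}-\delta)/(\mathrm{lp}-\delta)$, and this favours small instances. For example, the four triples on a four-element set give only $9/8$ as a covering instance, but (5) turns this into $15/13>8/7$. Is there a starting instance that does better than Skutella's?

We also do not know whether $8/7$ is the exact answer in the two other settings where we obtained it: the integrality gap in planar graphs, and the ratio between the two relaxations in preprocessed graphs.
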